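# Least Residual Greedy Pursuits Beat ℓ1-Analysis on Random Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy analysis pursuit (GAP) and its least-residual variants GALS and GALSR are commonly tested on random tight frames with Gaussian measurements. We analyze this experiment. For a $p\times n$ frame and $n-d$ measurements, all three methods recover an $l$-cosparse signal once $l\gtrsim d^{3/5}p^{2/5}\log^3(ep/d)$, whereas $\ell_1$-analysis requires $l\gtrsim p\sqrt{d/n}$. When the cosparsity is proportional to $n$, the greedy methods can therefore omit a fraction $(n/p)^{2/3}$ of the measurements, up to logarithms of the redundancy, against at most order $(n/p)^2$ for $\ell_1$. For GAP and GALS with a cosparsity-based stopping rule, we show that the exponent $2/3$ is sharp.

## I. Introduction

We study the recovery of a vector $x\in\mathbb R^n$ from $m<n$ noiseless linear measurements
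$$y=Mx, \tag{1}$$
where $M\in\mathbb R^{m\times n}$ is known and $x$ is orthogonal to many rows of a known operator $\Omega\in\mathbb R^{p\times n}$.

### A. The analysis cosparse model

The rows of $\Omega$ orthogonal to $x$ form its cosupport $\Lambda_*$, and $l=|\Lambda_*|$ is its cosparsity [2]. The standard convex estimator is $\ell_1$-analysis,
$$\min_z\|\Omega z\|_1\quad\text{s.t.}\quad Mz=y. \tag{2}$$
Greedy methods instead maintain a candidate cosupport $\Lambda$ and solve
$$F(\Lambda)=\min_z\|\Omega_\Lambda z\|^2\quad\text{s.t.}\quad Mz=y. \tag{3}$$
GAP [2] starts from all the rows and repeatedly deletes the one with the largest residual. Leibovitz and Giryes [1] introduced GALS, which deletes the row that lowers $F$ the most, and GALSR, which follows GALS with replacement steps. The phase diagrams in [1]–[3] compare such methods on the following ensemble.

**Definition 1.1 (Random frame ensemble).** The operator $\Omega$ is uniformly distributed among $p\times n$ matrices with $\Omega^T\Omega=I$. The set $\Lambda_*$ is fixed and has size $l<n$. Given $\Omega$, the signal $x$ is uniform on the unit sphere of $\ker\Omega_{\Lambda_*}$. The matrix $M$ is standard Gaussian and independent of $(\Omega,x)$.

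In these experiments GAP outperforms (2), and GALSR improves on GAP. We know of no proof of an advantage over (2). The exact recovery condition for GAP in [2] does not provide a number of measurements, and [1] gives no recovery guarantee for GALS or GALSR.

The guarantees for frames in [4]–[6] require $m\gtrsim k\log(ep/k)$, where $k=p-l$. They are vacuous for $p\ge2n$, since then $k>n$. The finer bounds of [7] concern (2) only. Moreover, [8] shows that stable recovery with a generic redundant operator needs $m$ comparable to $n$. The informative quantity is thus the number $d=n-m$ of *omitted* measurements. We ask how large $d$ can be for the greedy pursuits as the redundancy $p/n$ grows.

### B. Relation to robust regression

Parametrizing the solutions of (1) turns (3) into a least squares problem with $d$ unknowns and $p$ equations, $l$ of which are exact. GALS then becomes the deletion of the largest studentized residual, known as data snooping [9]. GALSR becomes an exchange method for least trimmed squares, similar to [10].

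For Gaussian designs and arbitrary noise independent of the design, efficient recovery is known when $l\gtrsim\sqrt{dp}$ [11], [12], and [13] gives evidence that this dependence on $p$ cannot be improved for worst-case noise. For independent Gaussian noise, Compton and Schramm [14] recently designed an estimator that succeeds when $l\gg d^{3/4}p^{1/4}$.

These results concern other algorithms. They also do not cover highly redundant frames, where the "noise" $\Omega x$ has correlation of order $\sqrt{d/n}$ with the design, rather than the $\sqrt{d/p}$ of independent noise.

### C. Paper contribution

We prove that GAP, GALS and GALSR recover $x$ when $l\gtrsim d^{3/5}p^{2/5}\log^3(ep/d)$. In contrast, (2) fails unless $l\gtrsim p\sqrt{d/n}$, which is at least $\sqrt{dp}$. For $l\ge n/2$ and $p\ge2n$, our results read as follows.

| Method | Outcome | Omitted fraction |
|---|---|---|
| GAP, GALS, GALSR | exact recovery | $d/n\le c\,(n/p)^{2/3}/\log^5(p/n)$ |
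| GAP, GALS, stopped at $l/2$ or more rows | failure | $C(n/p)^{2/3}\log^{2/3}(p/n)\le d/n\le c/\log(p/n)$ |
| $\ell_1$-analysis | failure | $d/n\ge C(n/p)^2$ |

The logarithms involve only ratios of dimensions, so the results apply in the proportional regime of a phase diagram. We also show that one initial bulk deletion lowers the requirement to $l\gtrsim\sqrt{dp}\,(d/n)^{1/4}\log^3(ep/d)$. This matches the exponents of [14] when $p\asymp n$, and holds at every redundancy.

The main difficulty is that the current cosupport depends on all earlier deletions. We handle it with a deterministic inequality for a truncated quadratic score, which involves only the current estimate. The score is the criterion of quadratic mode regression [15]. The way its fluctuations are balanced against its curvature is familiar from cube-root asymptotics [16].

### D. Organization

Section II describes the algorithms and the probabilistic tools. Section III proves the recovery guarantees. Section IV proves the converse and the comparison with (2), and Section V concludes.

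### E. Notation

Throughout, $1\le d\le l<n\le p$ and $l\le p/2$. We put
$$k=p-l,\qquad L=\log(ep/d),\qquad \nu=dL\le p.$$
Rows in $\Lambda_*$ are called *true*, and rows in its complement $T$ are called *wrong*. A subscript set selects rows, $\omega_i$ is the $i$th row of $\Omega$, and the columns of $Q\in\mathbb R^{n\times d}$ are an orthonormal basis of $\ker M$. The standard Gaussian measure is $\gamma$, and $\phi$ is the standard normal density.

The letters $C,c$ denote positive absolute constants that may change between lines, while constants with subscripts are fixed. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cd}$.

## II. Least-residual techniques on random frames

### A. The algorithms

Let $q_i=Q^T\omega_i$. Almost surely any $d$ of these vectors are linearly independent, and $\omega_i^Tx\ne0$ for all $i\in T$. Hence (3) has a unique minimizer $\hat x_\Lambda$ when $|\Lambda|\ge d$, and $F(\Lambda)=0$ when $|\Lambda|=d$.

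**Lemma 2.1 (Error change, [1, Section IV]).** *Let $|\Lambda|>d$, $r=\Omega\hat x_\Lambda$ and $\alpha_i=q_i^T(\sum_{j\in\Lambda}q_jq_j^T)^{-1}q_i$. Deleting $i\in\Lambda$ lowers $F$ by $r_i^2/(1-\alpha_i)$. Adding $j\notin\Lambda$ raises $F$ by $r_j^2/(1+\alpha_j)$.*

At each step GAP deletes one row maximizing $r_i^2$, and GALS deletes one row maximizing $r_i^2/(1-\alpha_i)$. Both stop at a prescribed size or at zero residual.

GALSR runs GALS until $l$ rows remain. In each subsequent round it adds the row that raises $F$ the least and then deletes the row that lowers $F$ the most. It stops after a round that does not decrease $F$.

We use only one property of the deletion rules.

**Definition 2.1 (Greedy sequence).** A chain $\Lambda_0\supset\Lambda_1\supset\cdots$ that loses one row at a time, down to size $d$, is *greedy* if
$$F(\Lambda_{t+1})\le F(\Lambda_t)-\max_{i\in\Lambda_t}(\omega_i^T\hat x_{\Lambda_t})^2. \tag{4}$$

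By Lemma 2.1, GAP and GALS follow greedy sequences with $\Lambda_0=\{1,\dots,p\}$, however ties are broken.

### B. Preliminaries

The next three lemmas assume $l\ge C_0\nu$ for a large constant $C_0$. They are proved in the Appendix.

**Lemma 2.2 (Gaussian coordinates).** *On an extension of the probability space there are standard Gaussian matrices $G\in\mathbb R^{k\times(d+1)}$ and $G'\in\mathbb R^{l\times d}$, with rows $(g_i)_{i\in T}$ and $(g_i')_{i\in\Lambda_*}$, such that w.h.p. the following objects exist:*

- *a unit vector $w\in\mathbb R^{d+1}$, a vector $\theta\in w^\perp$ and a scalar $\sigma\asymp\sqrt p$;*
- *a linear map $\Psi:w^\perp\to\mathbb R^d$ with singular values in $[1/2,2]$;*
- *an affine bijection $h\mapsto z(h)$ from $w^\perp$ onto $\{z:Mz=y\}$, with $\|z(h)-x\|\asymp\|h-\theta\|$.*

*The vector $r(h)=\sigma\Omega z(h)$ satisfies*
$$r_i(h)=\langle g_i,w+h\rangle\quad(i\in T),\qquad r_i(h)=\langle g_i',\Psi(h-\theta)\rangle\quad(i\in\Lambda_*). \tag{5}$$
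*Moreover $\|\theta\|\le C\sqrt{d/n}$, and $\|\theta\|\ge c\sqrt{d/n}$ if $p\ge Cn$.*

Thus the signal sits at $h=\theta$, while the wrong rows pull the estimate towards $h=0$. From now on, residuals and $F$ are measured in the units of $r(h)$. This rescaling changes none of the algorithms.

If $h$ is the minimizer for $\Lambda$, the normal equations in the direction $h-\theta$ give
$$\sum_{i\in\Lambda\cap\Lambda_*}r_i(h)^2=-\sum_{i\in\Lambda\cap T}r_i(h)\langle g_i,h-\theta\rangle. \tag{6}$$

The objects in Lemma 2.2 depend on $G$ and $G'$. This is harmless because the following bounds are uniform.

**Lemma 2.3 (Uniform bounds).** *W.h.p. the following hold.*

*(a) For every Boolean combination $H$ of at most four half-spaces,*
$$\big|\#\{i\in T:g_i\in H\}-k\gamma(H)\big|\le C\big(\sqrt{\nu k\gamma(H)}+\nu\big).$$
*The same holds for the rows of $G'$, with $l$ in place of $k$.*

*(b) For every set of rows $B$, both $\|G_B\|^2$ and $\|G'_B\|^2$ are at most $C(\nu+|B|L)$.*

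*(c) For every $h$, $\sum_{i\in\Lambda_*}r_i(h)^2\le8l\|h-\theta\|^2$. If $|\Lambda_*\setminus\Lambda|\le c_0l/L$, then also $\sum_{i\in\Lambda\cap\Lambda_*}r_i(h)^2\ge\frac l{16}\|h-\theta\|^2$.*

We count the wrong rows with small residual in three ways:
$$N(h,\tau)=\#\{i\in T:|r_i(h)|\le\tau\},\qquad J(h,\tau)=\sum_{i\in T}\Big(1-\frac{r_i(h)^2}{\tau^2}\Big)_+,\qquad V=N-J.$$
Let $\bar N(\tau),\bar J(\tau),\bar V(\tau)$ be their means for $k$ standard normal residuals. Each mean equals $2k\tau\int_0^1\chi(t)\phi(\tau t)\,dt$, with $\chi(t)=1$, $1-t^2$ and $t^2$, respectively. Its derivative is $2k\int_0^1\chi(t)(1-\tau^2t^2)\phi(\tau t)\,dt$. Therefore, for $X\in\{N,J,V\}$,
$$cp\le\bar X'(\tau)\le p\qquad(0<\tau\le1). \tag{7}$$
Direct differentiation also gives $\partial_\tau J=2V/\tau$ almost everywhere, and $\bar J'=2\bar V/\tau$. Finally, set
$$E(\tau)=\sqrt{\nu p\tau}+\nu,\qquad \Delta(\tau)=\nu^{2/3}p^{1/3}\tau^{-1/3}.$$

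**Lemma 2.4 (Row counts).** *On the events of Lemmas 2.2 and 2.3, the following hold for all $h,v\in w^\perp$, $0<\tau\le1$ and $X\in\{N,J,V\}$, where $\rho=\sqrt{1+\|h\|^2}$ and $b=\min\{\|h\|,1\}$:*
$$|X(h,\tau)-\bar X(\tau/\rho)|\le CE(\tau), \tag{8}$$
$$X(h,\tau)\le X(0,\tau)-c_1p\tau b^2+C\Delta(\tau), \tag{9}$$
$$\int_1^\infty s\,\max_{h'}\big(N(h',s)-N(0,s)\big)\,ds\le C\Delta(1), \tag{10}$$
$$\Big|\sum_{i\in T:\,|r_i(h)|\le\tau}r_i(h)\langle g_i,v\rangle-\tau^2\bar V(\tau/\rho)\frac{\langle h,v\rangle}{\rho^2}\Big|\le C\sqrt L\,\tau\|v\|E(\tau). \tag{11}$$

## III. Theoretical performance guarantees

We work on the events of Section II-B, so the arguments of this section are deterministic.

Fix a greedy sequence. For $\tau>0$, let $\Lambda(\tau)$ be its first member in which every row has residual at most $\tau$ in absolute value. Let $h_\tau$ be the corresponding minimizer, and write $F(\tau)=F(\Lambda(\tau))$. The *score* and the *deficit* at level $\tau$ are
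$$S(\tau)=|\Lambda(\tau)|-F(\tau)/\tau^2,\qquad D(\tau)=l+\bar J(\tau)-S(\tau).$$

The following heuristic explains the exponent. At level $\tau$ the row counts fluctuate by about $\sqrt{dp\tau}$. Displacing the estimate by $\tau$ costs about $p\tau^3$ wrong rows and about $l$ true rows. The estimate should therefore stay on course if $\sqrt{dp\tau}\ll p\tau^3+l$ at every level. The critical level is $\tau=(l/p)^{1/3}$, which gives $l\gg d^{3/5}p^{2/5}$. Lemmas 3.2 and 3.3 treat the levels above and below it.

**Lemma 3.1 (Score inequalities).** *For $0<\tau<\tau'$,*
$$S(\tau)\ge S(\tau')-2\int_\tau^{\tau'}\frac{F(s)}{s^2}\,\frac{ds}s, \tag{12}$$
$$S(\tau)\ge|\Lambda_0|-F(\Lambda_0)/\tau^2. \tag{13}$$
*If $\Lambda_0=\{1,\dots,p\}$, then also*
$$p-S(1)\le F(\Lambda_0)-\int_1^\infty2s\,(p-|\Lambda(s)|)\,ds. \tag{14}$$

*Proof.* The set $\Lambda(s)$ changes at finitely many levels. Between them,
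$$S'(s)=2F(s)/s^3,\qquad \big(s^2(p-S(s))\big)'=2s(p-|\Lambda(s)|).$$
When $s$ decreases past such a level $s_0$, each deletion is made from a set whose largest residual is at least $s_0$. By (4) it lowers $F$ by at least $s_0^2$, so $S$ does not decrease. Integrating gives (12). It also gives (14), since in that case $s^2(p-S(s))=F(\Lambda_0)$ for large $s$.

Each deletion leading from $\Lambda_0$ to $\Lambda(\tau)$ lowers $F$ by at least $\tau^2$, which gives (13). ∎

**Lemma 3.2 (Coarse levels).** *Let $\Lambda_0=\{1,\dots,p\}$ and $\tau_1=\min\{1,(16l/(c_1p))^{1/3}\}$. For $\tau_1\le\tau\le1$,*
$$l+J(0,\tau)-S(\tau)\le C\big(\Delta(\tau)+l\|\theta\|^2/\tau^2\big).$$

*Proof.* We start with $\tau=1$. Evaluating the objective at $h=0$ gives $F(\Lambda_0)\le\sum_{i\in T}r_i(0)^2+8l\|\theta\|^2$. Also $p-|\Lambda(s)|\ge k-N(h_s,s)$. Thus (14) and (10) yield
$$p-S(1)\le\sum_{i\in T}r_i(0)^2-\int_1^\infty2s\,(k-N(0,s))\,ds+8l\|\theta\|^2+C\Delta(1).$$
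The first two terms combine to $\sum_{i\in T}\min\{r_i(0)^2,1\}=k-J(0,1)$. This proves the claim at $\tau=1$.

Now let $\tau_1\le s<1$ and $b=\min\{\|h_s\|,1\}$. The wrong rows contribute at most $V(h_s,s)$ to $F(s)/s^2$. The true rows contribute at most
$$\min\{l,\ 8l\|h_s-\theta\|^2/s^2\}\le16l(b^2+\|\theta\|^2)/s^2.$$
Since $c_1ps\ge16l/s^2$, the negative term in (9) absorbs $16lb^2/s^2$. Hence
$$F(s)/s^2\le V(0,s)+C\Delta(s)+16l\|\theta\|^2/s^2.$$
Insert this in (12) with $\tau'=1$, and use $J(0,\tau)=J(0,1)-2\int_\tau^1V(0,s)\,ds/s$. ∎

Below $\tau_1$ the negative term in (9) is too small to absorb the true rows. We use the normal equations instead.

**Lemma 3.3 (Fine levels).** *There are constants $c_2,C_2$ with the following property. Suppose that $\nu/p\le\tau_0\le1$ and*
$$R:=\max\{D(\tau_0),0\}+p\tau_0\|\theta\|^2+\sqrt{\nu p\tau_0}\le c_2\,l/L^2. \tag{15}$$
*Then $D(\tau)\le C_2R$ for $\nu/p\le\tau\le\tau_0$. Moreover, the first member of the sequence with $F=0$ is a subset of $\Lambda_*$ with at least $0.9\,l$ rows.*

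*Proof.* Note that $\nu\le R$, and that $E(s)\le2\sqrt{\nu ps}\le2R$ for $\nu/p\le s\le\tau_0$.

*Levels above $\nu/p$.* Let $K\ge2$ be a constant to be chosen, and take $c_2$ small in terms of $K$. Consider a level $s\in[\nu/p,\tau_0]$ at which $D(s)\le KR$.

Write $\Lambda=\Lambda(s)$, $h=h_s$ and $r_i=r_i(h)$. Let $B=\{i\in T\setminus\Lambda:|r_i|\le s\}$ be the deleted wrong rows that currently have small residual, and put
$$V_B=\sum_{i\in B}\frac{r_i^2}{s^2},\quad J_B=|B|-V_B,\quad U=\sum_{i\in\Lambda\cap\Lambda_*}\frac{r_i^2}{s^2},\quad a=|\Lambda_*\setminus\Lambda|,\quad \xi=\frac{\|h-\theta\|}s.$$
These quantities are nonnegative, and
$$S(s)=J(h,s)-J_B+l-a-U,\qquad F(s)/s^2=V(h,s)-V_B+U. \tag{16}$$
By (7) and (8), $J(h,s)\le\bar J(s)+CR$. The first identity in (16) then gives $J_B+a+U\le CKR$. In particular Lemma 2.3(c) applies, and
$$\xi^2\le16U/l\le CKc_2/L^2. \tag{17}$$

We next bound $U$ through (6). The sum over $\Lambda\cap T$ equals the sum in (11), with $v=h-\theta$, minus the sum over $B$. We have $-\langle h,h-\theta\rangle\le\|\theta\|^2/4$ and $\bar V(s/\rho)\le ps$. Applying the arithmetic–geometric mean inequality to the sum over $B$, we obtain
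$$U\le ps\|\theta\|^2+C\sqrt L\,\xi E(s)+\tfrac12V_B+\tfrac12\xi^2\|G_B\|^2.$$
By Lemma 2.3(b), the last term is at most $C\xi^2(\nu+LV_B+LJ_B)$. For small $c_2$, (17) and $J_B\le CKR$ give $C\xi^2L\le1/2$ and $C\xi^2LJ_B\le R/L$. Therefore
$$U-V_B\le ps\|\theta\|^2+CE(s)+R/L.$$
With (7), (8) and the second identity in (16), this gives
$$F(s)/s^2\le\bar V(s)+ps\|\theta\|^2+C\sqrt{\nu ps}+R/L, \tag{18}$$
where $C$ does not depend on $K$.

Suppose $D\le KR$ on $(\tau,\tau_0]$, with $\tau\ge\nu/p$. Insert (18) in (12), and use $\bar J'=2\bar V/s$ and $\log(\tau_0/\tau)\le L$. We get $D(\tau)\le C_2R$, with $C_2\ge1$ independent of $K$.

Choose $K=2C_2$. By (12), $D$ has no upward jump as $\tau$ decreases. The assumption $D\le KR$ holds at $\tau_0$ with room to spare and improves itself by a factor of two. It therefore persists down to $\nu/p$.

*Levels below $\nu/p$.* Let $A=\Lambda(\nu/p)\cap T$. By (8), $|A|\le C\nu$, and by the first part $S(\nu/p)\ge l-C_2R$.

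Consider a level $s\le\nu/p$ at which $S(s)\ge l-2C_2R-8|A|$. Then $\Lambda(s)$ misses at most $2C_2R+9|A|\le CR$ true rows. With $v=h_s-\theta$, Lemma 2.3(b) and (c) give
$$\|G_Av\|^2\le C\nu L\|v\|^2\le C\frac{\nu L}{l}F(s)\le F(s)/8.$$
Let $u_i=r_i(\theta)$. Evaluating the objective at $\theta$ gives $F(s)\le\sum_{i\in A\cap\Lambda(s)}u_i^2$. A row in this sum with $|u_i|>2s$ satisfies $|\langle g_i,v\rangle|=|r_i(h_s)-u_i|\ge|u_i|/2$. Such rows contribute at most $4\|G_Av\|^2\le F(s)/2$, so
$$F(s)\le2\sum_{i\in A}u_i^2\,\mathbf 1\{|u_i|\le2s\}.$$
Since $4u_i^2\int_{|u_i|/2}^\infty s^{-3}ds=8$, the total loss in (12) is at most $8|A|$. As before, the assumption improves itself, and $S(s)\ge l-C_2R-8|A|\ge0.9\,l$ for all $0<s\le\nu/p$.

For small enough $s$, the set $\Lambda(s)$ is the first member with $F=0$, and its size is $S(s)$. Lemma 2.3(c) forces $h_s=\theta$. Since $u_i\neq0$ on $T$, this set contains no wrong row. ∎

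The two lemmas meet at the critical level and give the main guarantee.

**Theorem 3.1 (GAP and GALS).** *There is a constant $C_*$ such that, if*
$$l\ge C_*\,d^{3/5}p^{2/5}\log^3(ep/d), \tag{19}$$
*then w.h.p. GAP and GALS return $x$, whether they are stopped at zero residual or at any cosupport size between $d$ and $0.9\,l$.*

*Proof.* Let $\kappa=\nu p^{2/3}l^{-5/3}$. Condition (19) says that $\kappa\le C_*^{-5/3}L^{-4}$. Since $\nu/l\le\kappa$, the lemmas of Section II-B apply.

Take $\tau_0=\tau_1\asymp(l/p)^{1/3}$. Using $\|\theta\|^2\le Cd/n\le C\nu/l$, we find
$$\sqrt{\nu p\tau_0}\le C\kappa^{1/2}l,\qquad \Delta(\tau_0)\le C\kappa^{2/3}l,\qquad p\tau_0\|\theta\|^2+\frac{l\|\theta\|^2}{\tau_0^2}\le C\kappa l.$$
By Lemma 3.2 and (8) at $h=0$, the quantity in (15) satisfies $R\le C\kappa^{1/2}l$. So (15) holds for large $C_*$.

By Lemma 3.3, the residual first vanishes at a subset of $\Lambda_*$ with at least $0.9\,l$ rows. For this set and all later ones, the unique minimizer of (3) is $x$. ∎

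Theorem 3.1 allows a few true rows to be deleted, so it does not cover stopping exactly at size $l$. Replacement repairs these errors. As in the synthesis analyses of [1] and [17], we compare the cost of one half of a replacement with the gain from the other half.

**Theorem 3.2 (GALSR).** *Under (19), with $C_*$ large enough, GALSR with the true cosparsity $l$ returns $x$ w.h.p.*

*Proof.* Keep $\tau_0$ and $R$ from the previous proof, where $RL^2/l$ can be made arbitrarily small.

*Few wrong rows are ever present.* By (7), there is a level $\tau'\asymp R/p$ in $[\nu/p,\tau_0]$ with $\bar J(\tau')\ge C_2R$. Lemma 3.3 gives $|\Lambda(\tau')|\ge S(\tau')\ge l$. By (8), $N(h,\tau')\le CR$ for every $h$. Hence
$$F(\tau')/\tau'^2=|\Lambda(\tau')|-S(\tau')\le N(h_{\tau'},\tau')\le CR.$$
Neither deletions nor replacement rounds increase $F$. So every set $\Lambda$ of size $l$ that GALSR visits has at most $CR$ rows with residual above $\tau'$, and therefore
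$$a:=|\Lambda\cap T|=|\Lambda_*\setminus\Lambda|\le CR.$$

*A round makes progress if $a\ge1$.* Let $h$ be the minimizer for $\Lambda$, and put $v=h-\theta$ and $\tau=\max_{i\in\Lambda}|r_i(h)|$. Lemma 2.3(c) applies to $\Lambda$. It shows that $\tau>0$, since otherwise $v=0$ and a wrong row would be orthogonal to $x$.

Let $\mu=C(\nu+aL)$ bound $\|G_B\|^2$ and $\|G'_B\Psi\|^2$ for all $|B|\le a$. For large $C_*$ we have $\mu\le l/32$. By (6) and Cauchy–Schwarz,
$$\tfrac l{16}\|v\|^2\le\tau\sqrt{a\mu}\,\|v\|.$$
Averaging over the $a$ missing true rows, one of them, say $j'$, satisfies
$$r_{j'}(h)^2\le\mu\|v\|^2/a\le256\,\tau^2\mu^2/l^2\le\tau^2/4.$$

Let $j$ be the row that GALSR adds. Its coefficient $\alpha_j$ is the maximum over $\zeta\ne0$ of $\langle q_j,\zeta\rangle^2/\sum_{i\in\Lambda}\langle q_i,\zeta\rangle^2$. In the coordinates (5), this ratio is at most $16\mu/l\le1$. By the selection rule and Lemma 2.1,
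$$r_j(h)^2\le(1+\alpha_j)\,r_{j'}(h)^2\le\tau^2/2.$$
Exchanging $j$ for a row of residual $\tau$ lowers the objective even before $h$ is updated. The deletion that GALSR makes is at least as good, so $F$ strictly decreases.

There are finitely many cosupports, so GALSR reaches $\Lambda_*$. Its last round keeps $F=0$ and at least $l-1\ge d$ true rows. The output is therefore $x$. ∎

The coarse levels can also be skipped, by deleting many rows at once.

**Theorem 3.3 (One bulk deletion).** *There are constants $C_b,C_b'$ with the following property. Let $\hat x_0=M^\dagger y$, and start GAP or GALS from*
$$\Lambda_0=\Big\{i:\ |\omega_i^T\hat x_0|\le C_bL\sqrt{d/(np)}\,\|\hat x_0\|\Big\}.$$
*If $l\ge C_b'\sqrt{dp}\,(d/n)^{1/4}L^3$, then the conclusion of Theorem 3.1 holds.*

*Proof.* The hypothesis implies $n>l\ge C_b'd^{3/4}n^{1/4}L^3$. For large $C_b'$, this gives $l\ge C_0\nu$ and makes $L\sqrt{d/n}$ as small as we wish.

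In the units of (5), the threshold defining $\Lambda_0$ is $\tau_0\asymp C_bL\sqrt{d/n}$, which lies in $[\nu/p,1]$. The estimate $\hat x_0=x-QQ^Tx$ corresponds to a point $h^0$ with $\|h^0-\theta\|+\|h^0\|\le C\sqrt{d/n}$. Evaluating the objective at $h^0$ gives
$$|\Lambda_0|-\frac{F(\Lambda_0)}{\tau_0^2}\ge J(h^0,\tau_0)+l-\frac{8l\|h^0-\theta\|^2}{\tau_0^2}.$$
In particular $|\Lambda_0|\ge d$. By (7) and (8), $J(h^0,\tau_0)\ge\bar J(\tau_0)-p\tau_0\|h^0\|^2-CE(\tau_0)$. Using (13) and $d/n\le\nu/l$, we obtain
$$R\le C\Big(\frac{l}{C_b^2L^2}+\frac{\nu p\tau_0}{l}+\sqrt{\nu p\tau_0}\Big),\qquad \nu p\tau_0\le\frac{C\,C_b\,l^2}{C_b'^2L^4}.$$
Choosing $C_b$ and then $C_b'$ large gives (15), and Lemma 3.3 applies. ∎

## IV. Limits of the greedy and convex techniques

When $\|\theta\|$ is too large, the greedy estimate follows the wrong rows and the true rows are discarded. For $l\asymp n$, the following condition complements (19) up to logarithmic factors.

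**Theorem 4.1 (Converse for GAP and GALS).** *There is a constant $c_*$ such that, if*
$$n\le c_*\,d^{3/5}(p/L)^{2/5},$$
*then w.h.p. every cosupport of size at most $n$ produced by GAP or GALS contains at most $C\nu$ true rows. Consequently, no iterate with more than $C\nu$ rows gives the estimate $x$.*

*Proof.* We may assume $l\ge C_0\nu$, since otherwise the first claim is trivial. The hypothesis and $d\le n$ give $p\ge c_*^{-5/2}n$, so $\|\theta\|\asymp\sqrt{d/n}$. Put
$$\tau_*=(\nu/p)^{1/5},\qquad \Delta_*=p\tau_*^3=\Delta(\tau_*)=\sqrt{\nu p\tau_*}=\nu/\tau_*^2.$$
The hypothesis reads $nL\le c_*\Delta_*$, or equivalently $\tau_*^2\le c_*d/n$. Thus $\tau_1\le\tau_*$, and both $\tau_*$ and $\tau_*/\|\theta\|$ are as small as we wish.

*The estimate at level $\tau_*$.* Since $l\|\theta\|^2\le Cd$, Lemma 3.2 gives $S(\tau_*)\ge l+J(0,\tau_*)-C\Delta_*$. On the other hand, $S(\tau_*)\le l+J(h_{\tau_*},\tau_*)$. By (9), $p\tau_*\min\{\|h_{\tau_*}\|^2,1\}\le C\Delta_*$, so $\|h_{\tau_*}\|\le C\tau_*$. By (8), we also have $D(\tau_*)\le C\Delta_*$.

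*The estimate then barely moves.* For $\nu/p\le s\le\tau_*$, (8) gives $F(s)/s^2\le\bar V(s)+C\sqrt{\nu ps}+l$. By (12),
$$D(\tau)\le C\Delta_*+2lL\le C\Delta_*\qquad(\nu/p\le\tau\le\tau_*).$$
Since $|\Lambda(\tau)\cap T|\ge\bar J(\tau)-D(\tau)$, there is a constant $C_3$ such that
$$|\Lambda(\tau)\cap T|\ge cp\tau\ge\Delta_*>n\qquad(C_3\tau_*^3\le\tau\le\tau_*). \tag{20}$$

The rows of $\Lambda(\tau)\cap T$ also belong to $\Lambda(2\tau)$. Their vectors $g_i$ therefore lie in both slabs
$$|\langle g,w+h_\tau\rangle|\le\tau,\qquad|\langle g,w+h_{2\tau}\rangle|\le2\tau.$$
The Gram determinant of the two normals is at least $\|h_\tau-h_{2\tau}\|^2$, because $w$ is a unit vector orthogonal to $h_\tau$ and $h_{2\tau}$. So the intersection has Gaussian measure at most $C\tau^2/\|h_\tau-h_{2\tau}\|$. Lemma 2.3(a) and (20) give
$$cp\tau\le C\big(p\tau^2/\|h_\tau-h_{2\tau}\|+\nu\big).$$
In this range $\nu/(p\tau)\le\tau_*^2/C_3$ is small, so $\|h_\tau-h_{2\tau}\|\le C\tau$.

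Choose $\tau=2^{-j}\tau_*\in[C_3\tau_*^3,2C_3\tau_*^3)$. Summing over the dyadic levels gives $\|h_\tau\|\le C\tau_*\le\|\theta\|/2$.

*Few true rows survive.* At this level $\|\Psi(h_\tau-\theta)\|\ge\|\theta\|/4$. By Lemma 2.3(a) for $G'$ and $l\le Cd/\|\theta\|^2$,
$$|\Lambda(\tau)\cap\Lambda_*|\le C\Big(\frac{l\tau}{\|\theta\|}+\nu\Big)\le C\Big(\frac{d\,\tau_*^3}{\|\theta\|^3}+\nu\Big)\le C\nu.$$
By (20), every cosupport of size at most $n$ is a subset of $\Lambda(\tau)$. This proves the first claim.

Hence no iterate with more than $C\nu$ rows is contained in $\Lambda_*$. For a fixed $\Lambda\not\subset\Lambda_*$, the vector $\Omega_\Lambda^T\Omega_\Lambda x$ is almost surely nonzero, and it is independent of $M$. So the normal equations $Q^T\Omega_\Lambda^T\Omega_\Lambda x=0$ fail almost surely. A union over the finitely many sets $\Lambda$ completes the proof. ∎

**Theorem 4.2 ($\ell_1$-analysis).** *If $l\le c\,p\sqrt{d/n}$ for a small enough constant $c$, then w.h.p. $x$ is not a minimizer of (2).*

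*Proof.* Let $\psi=\Omega^T\operatorname{sign}(\Omega x)$, with $\operatorname{sign}(0)=0$. The vector $\Omega_Tx$ is uniform on the unit sphere of $\mathbb R^k$, so w.h.p.
$$\|\psi\|\ge\langle\psi,x\rangle=\|\Omega x\|_1\ge\sqrt k/2.$$
Since $\psi$ is independent of $M$, facts (F2) and (F3) of the Appendix give $\|Q^T\psi\|\ge\frac14\sqrt{kd/n}$ and $\|\Omega_{\Lambda_*}Q\|\le C\sqrt{l/p}$ w.h.p.

The derivative of the objective at $x$ in the feasible direction $z=-QQ^T\psi/\|Q^T\psi\|$ is
$$-\|Q^T\psi\|+\|\Omega_{\Lambda_*}z\|_1\le-\tfrac14\sqrt{kd/n}+Cl/\sqrt p.$$
As $k\ge p/2$, this is negative under the hypothesis. ∎

**Corollary 4.2.1 (The cost of redundancy).** *Let $p\ge2n$ and $n/2\le l<n$. The following hold w.h.p.*

1. *If $d/n\le c(n/p)^{2/3}/\log^5(p/n)$, then GALSR returns $x$. So do GAP and GALS, stopped at zero residual or at $\lceil l/2\rceil$ rows.*
2. *If $C(n/p)^{2/3}\log^{2/3}(p/n)\le d/n\le c/\log(p/n)$, then GAP and GALS fail when stopped at any size of at least $l/2$.*
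3. *If $d/n\ge C(n/p)^2$, then (2) fails.*

*Proof.* Condition (19) follows from $d\log^5(ep/d)\le c\,n(n/p)^{2/3}$. The left side is increasing for $d\le e^{-4}p$, and substituting the largest $d$ allowed in part 1 verifies the inequality.

In part 2 we have $L\le C\log(p/n)$. The lower bound on $d$ then gives the hypothesis of Theorem 4.1, and the upper bound gives $C\nu<l/2$. Part 3 follows from Theorem 4.2 and $l<n$. ∎

## V. Conclusion

We have proved recovery guarantees for GAP, GALS and GALSR on the ensemble on which they are usually compared. They improve on $\ell_1$-analysis by a power of the redundancy. For cosparsity proportional to the dimension, the exponent $2/3$ is sharp for GAP and GALS with a cosparsity-based stopping rule. At fixed redundancy, including $p=n$, the cosparsity that the greedy methods need is still smaller than that needed by $\ell_1$, by a power of $p/d$.

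Our constants are not optimized, so the results describe scaling and do not predict the curves of a particular small experiment. The converse does not cover GALSR. It also does not exclude an accidental success of the zero-residual rule during the last $O(\nu)$ deletions. Whether (19) is necessary for single-row deletion when $l\ll n$ remains open, as does the extension to noisy measurements.

## References

[1] G. Leibovitz and R. Giryes, "Efficient least residual greedy algorithms for sparse recovery," arXiv:2004.06661, 2020.

[2] S. Nam, M. E. Davies, M. Elad and R. Gribonval, "The cosparse analysis model and algorithms," *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[3] R. Giryes, S. Nam, M. Elad, R. Gribonval and M. E. Davies, "Greedy-like algorithms for the cosparse analysis model," *Linear Algebra Appl.*, vol. 441, 2014.

[4] E. J. Candès, Y. C. Eldar, D. Needell and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

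[5] M. Kabanava and H. Rauhut, "Analysis $\ell_1$-recovery with frames and Gaussian measurements," arXiv:1306.1356.

[6] R. Giryes, "A greedy algorithm for the analysis transform domain," arXiv:1309.7298.

[7] M. Genzel, G. Kutyniok and M. März, "$\ell^1$-analysis minimization and generalized (co-)sparsity: When does recovery succeed?" arXiv:1710.04952.

[8] R. Giryes, Y. Plan and R. Vershynin, "On the effective measure of dimension in the analysis cosparse model," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] W. Baarda, *A Testing Procedure for Use in Geodetic Networks*, Netherlands Geodetic Commission, 1968.

[10] D. M. Hawkins, "The feasible solution algorithm for least trimmed squares regression," *Comput. Statist. Data Anal.*, vol. 17, 1994.

[11] C. Gao and J. Lafferty, "Model repair: Robust recovery of over-parameterized statistical models," arXiv:2005.09912.

[12] T. d'Orsi, G. Novikov and D. Steurer, "Consistent regression when oblivious outliers overwhelm," arXiv:2009.14774.

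[13] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665.

[14] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402.

[15] M.-J. Lee, "Quadratic mode regression," *J. Econometrics*, vol. 57, 1993.

[16] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.

[17] P. Jain, A. Tewari and I. S. Dhillon, "Orthogonal matching pursuit with replacement," arXiv:1106.2774.

[18] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[19] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.

[20] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

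## Appendix: Proofs

We use four standard facts.

**(F1)** With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $j\times j'$ matrix lie within $\sqrt{j'}+t$ of $\sqrt j$ [18, Corollary 5.35].

**(F2)** For a unit vector $u$ independent of $M$, w.h.p. $\frac12\sqrt{d/n}\le\|Q^Tu\|\le2\sqrt{d/n}$ [19].

**(F3)** The matrix $\Omega Q$ is distributed as $Z(Z^TZ)^{-1/2}$, with $Z\in\mathbb R^{p\times d}$ standard Gaussian. By (F1), if $d/l$ is small, then w.h.p. the singular values of $\sqrt{p/l}\,\Omega_{\Lambda_*}Q$ and $\sqrt{p/k}\,\Omega_TQ$ are $1+O(\sqrt{d/l})$. For all $d\le l$, w.h.p. $\|\Omega_{\Lambda_*}Q\|\le C\sqrt{l/p}$. This last bound follows from (F1) when $d/p$ is small, and from $\|\Omega Q\|=1$ otherwise.

**(F4)** Let $\hat\gamma$ be the empirical measure of $j$ independent samples from $\gamma$, and let $\mathcal S$ be the shatter function of a class of sets. With probability at least $1-2\eta$, every set $H$ in the class satisfies
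$$|\hat\gamma(H)-\gamma(H)|\le2\sqrt{\max\{\gamma(H),\hat\gamma(H)\}\,\frac{\log\mathcal S(2j)+\log(4/\eta)}{j}}.$$
This is the Vapnik–Chervonenkis relative deviation inequality [20, Theorem 5.1].

### A. Proof of Lemma 2.2

The ensemble is invariant under multiplying $\Omega_T$ on the left by an orthogonal matrix. Hence a subspace of $\mathbb R^k$ of dimension $d+1$, chosen uniformly among those containing the range of $\Omega_T[x,Q]$, is itself uniformly distributed. Draw $G$ from the law of a standard Gaussian matrix conditioned to have this range. Then $G$ is standard Gaussian. Construct $G'$ from $\Omega_{\Lambda_*}Q$ in the same way. For some vector $f$ and matrices $W,W'$,
$$\Omega_Tx=Gf,\qquad\Omega_TQ=GW,\qquad\Omega_{\Lambda_*}Q=G'W'.$$

By (F1), w.h.p. $\|G^TG/k-I\|\le C\sqrt{d/p}$ and $\|G'^TG'/l-I\|\le C\sqrt{d/l}$. Combine these bounds with (F3) and $\|\Omega_Tx\|=1$. It follows that $\sqrt k\|f\|$ and all singular values of $\sqrt pW$ and $\sqrt pW'$ lie in $[0.9,1.1]$.

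Since the frame is tight and $\Omega_{\Lambda_*}x=0$,
$$Q^Tx=Q^T\Omega^T\Omega x=W^TG^TGf,\qquad\text{so}\qquad\|Q^Tx-kW^Tf\|\le C\sqrt{d/p}.$$
The cosine of the angle between $f$ and the range of $W$ is of order $k\|W^Tf\|$. By (F2) it is at most $C\sqrt{d/n}\le1/2$, and it is at least $c\sqrt{d/n}$ when $p\ge Cn$.

We may therefore write $\sigma f=w+\theta$, where $w$ is a unit normal to the range of $W$, $\theta\in w^\perp$ and $\sigma\asymp\sqrt p$. The norm $\|\theta\|$ is the cotangent of the above angle, so it obeys the stated bounds.

Finally, regard $W$ as a bijection onto $w^\perp$, and set $\Psi=W'W^{-1}$ and $z(h)=x+\sigma^{-1}QW^{-1}(h-\theta)$. Then (5) holds and $\|z(h)-x\|\asymp\|h-\theta\|$. ∎

### B. Proof of Lemma 2.3

(a) By Sauer's lemma for half-spaces, the class satisfies $\log\mathcal S(2p)\le C\nu$. Apply (F4) with $\eta=e^{-\nu}$, and solve the resulting quadratic inequality for the empirical count.

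(b) For each set of $j$ rows, apply (F1) with $t^2=4j\log(ep/j)+2\nu$. There are at most $(ep/j)^j$ such sets, so the total failure probability over all $j$ is at most $Ce^{-\nu}$. It remains to note that $j\log(ep/j)$ is at most $\nu$ for $j\le d$, and at most $jL$ for $j\ge d$.

(c) The eigenvalues of $G'^TG'/l$ lie in $[1/2,2]$, so
$$\tfrac l8\|v\|^2\le\|G'\Psi v\|^2\le8l\|v\|^2.$$
By (b), deleting at most $c_0l/L$ rows removes at most $C(\nu+c_0l)\|v\|^2$. This is at most $l\|v\|^2/16$ for suitable $c_0$ and $C_0$. ∎

### C. Proof of Lemma 2.4

Let $H_h(s)=\{g:|\langle g,w+h\rangle|\le s\}$. Its measure is $\bar N(s/\rho)/k\le s$, so Lemma 2.3(a) gives (8) for $N$. The cases $J$ and $V$ follow from
$$J(h,\tau)=\int_0^\tau N(h,s)\,\frac{2s}{\tau^2}\,ds,\qquad V=N-J. \tag{21}$$

*Proof of (9).* Under $\gamma$, the variables $\langle g,w\rangle$ and $\langle g,h\rangle$ are independent. Given the second, each of the sets
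$$H^+=H_h(s)\setminus H_0(s),\qquad H^-=H_0(s)\setminus H_h(s)$$
confines the first to an interval of length at most $|\langle g,h\rangle|$. So both have measure at most $b$.

By Lemma 2.3(a) and (21), $X(h,\tau)-X(0,\tau)$ is within $C(\sqrt{\nu pb}+\nu)$ of $\bar X(\tau/\rho)-\bar X(\tau)$. By (7) and $1-1/\rho\ge cb^2$, the latter is at most $-2c_1p\tau b^2$ for some constant $c_1>0$. Young's inequality gives $C\sqrt{\nu pb}\le c_1p\tau b^2+C\Delta(\tau)$. Since $\nu\le\Delta(\tau)$, this proves (9).

*A tail bound.* Let $\beta=2\sqrt L$, so that $pe^{-\beta^2/2}\le\nu$. For every unit vector $u\in\mathbb R^{d+1}$, Lemma 2.3(a) shows that at most $C\nu$ rows have $|\langle g_i,u\rangle|>\beta$. By Lemma 2.3(b),
$$\sum_{i\in T:\,|\langle g_i,u\rangle|>\beta}\langle g_i,u\rangle^2\le C\nu L. \tag{22}$$

*Proof of (10).* Let $s\ge1$. On $H^+$ we have $|\langle g,w\rangle|>s$. The interval argument above and the Gaussian tail bound therefore give $\gamma(H^+)\le2\phi(s)b$. Also
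$$\delta:=\gamma(H^-)-\gamma(H^+)\ge2\phi(s)\,s\,(1-1/\rho)\ge c\,\phi(s)b^2.$$
By Lemma 2.3(a) and Young's inequality,
$$N(h,s)-N(0,s)\le-k\delta+C\sqrt{\nu k(\phi(s)b+\delta)}+C\nu\le C\nu^{2/3}(p\phi(s))^{1/3}+C\nu.$$
Hence the integral over $[1,\beta]$ is at most $C\Delta(1)+C\nu L$.

For $s>\beta$ we use $N(h,s)\le k$. By (22) with $u=w$, the remaining integral is at most $C\nu L$. Finally, $\nu L/\Delta(1)=L\,(Le^{1-L})^{1/3}$ is bounded.

*Proof of (11).* Assume $\|v\|=1$, and write $r=\langle g,w+h\rangle$ and $\zeta=\langle g,v\rangle$. Under $\gamma$ we have $\mathbb E[\zeta\mid r]=r\langle h,v\rangle/\rho^2$. So the term subtracted in (11) is $k\,\mathbb E[r\zeta\mathbf 1\{|r|\le\tau\}]$.

Let $\tilde\zeta$ be $\zeta$ clipped to $[-\beta,\beta]$. By (22), clipping changes the empirical sum by at most $C\tau\nu L/\beta\le C\tau\nu\sqrt L$. It changes the mean by at most $2k\tau\phi(\beta)\le\tau\nu$. After clipping,
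$$r\tilde\zeta\,\mathbf 1\{|r|\le\tau\}=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\int_0^\tau\!\!\int_0^\beta\mathbf 1\{t<\epsilon r\le\tau,\ \epsilon'\zeta>t'\}\,dt'\,dt.$$
Each set in the integrand is an intersection of three half-spaces and has measure at most $\tau$. By Lemma 2.3(a), the deviation of the clipped sum from its mean is at most $C\tau\beta E(\tau)$. This proves (11). ∎
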